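\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}

\title{A Short Proof of Convergence for\\ Federated Averaging Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Deng, Zhang, Ma, Song and Lin, a non-asymptotic 2-Wasserstein bound for federated averaging Langevin dynamics (FA-LD) with a strongly log-concave target and heterogeneous clients. Earlier analyses follow the average of the clients and must then control how far the clients stray from it. We instead compare each client with a reference path that receives the same injected noise and the same synchronizations, but evaluates its gradient along the stationary Langevin diffusion. The reference paths average exactly to that diffusion, and the error obeys a single linear recursion. No moment, gradient or divergence bound for the iterates is needed. The resulting bound is also stronger: with $K$ local steps and condition number $\kappa$, the factor $30\kappa\sqrt{(K-1)^2+\kappa}$ in the bias becomes $7K\sqrt{\kappa}$.
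\end{abstract}

\section{Introduction}

In federated learning, several clients fit one model while their data stay where they were collected. Communication is expensive, so federated averaging (FedAvg) lets each client take $K$ gradient steps on its own before the server averages the results \citep{mcmahan17}. To quantify uncertainty one wants posterior samples as well as a point estimate. Federated averaging Langevin dynamics (FA-LD), introduced by \citet{deng}, produces such samples by using stochastic gradient Langevin steps \citep{welling11} as the local updates.

The main result of \citet[Theorem 5.7]{deng} bounds the 2-Wasserstein error of FA-LD when the local energies are smooth and strongly convex. Its proof follows the pattern used for FedAvg by \citet{li20} and treats the average of the clients as a perturbed centralized chain. The perturbation is the divergence between the clients and their average. Bounding the divergence requires a bound on the gradients along the iterates, which in turn requires a moment bound that is uniform in time. These estimates are then balanced against the discretization error. In all, the argument takes eight lemmas.\footnote{Lemmas B.1--B.5, E.1, E.2 and F.1. Numbered references to \citet{deng} are to the revised arXiv version.} The centralized Langevin algorithm has a much shorter analysis, because all moments can be computed under the target distribution. This suggests a question:
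\begin{center}
{\it Can FA-LD be analyzed as directly as the centralized Langevin algorithm?}
\end{center}
We show that it can, once each client is compared with a suitable path of its own. The contributions are these.
\begin{itemize}
\item We split the stationary diffusion into one explicit reference path per client. In the difference between the clients and their references the injected noise cancels, and synchronization cannot increase the norm. The divergence, gradient and moment bounds for the iterates drop out of the proof.
\item We recover the theorem at full strength: for every iteration, every $K$, arbitrary client weights and stochastic gradients, with the stated constants. Beyond elementary analysis and probability, we use only the existence of the stationary Langevin diffusion.
\item The same argument improves the dependence on the condition number, doubles the range of learning rates, and removes the initialization from the bias. It also covers correlated injected noise.
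\end{itemize}

\section{Related work}

\paragraph{Federated sampling}
The closest work besides \citet{deng} is that of \citet{plassier23}, who develop a general framework for FA-LD and a variance-reduced variant with random communication times. They assume stochastic gradients that are Lipschitz in mean square, and their largest admissible learning rate is proportional to the communication probability. They also reported an error in an early version of the proof of Deng et al. \citet{zhang23} study a wireless version of FA-LD, and \citet{liang26} a federated Hamiltonian Monte Carlo method. All of these analyses estimate the divergence between the local iterates and their average, which is the step we avoid.

\paragraph{Federated optimization}
Our reference paths are a sampling analogue of the limit points that \citet{mkr20} introduced to simplify the analysis of random reshuffling. Those points are obtained by running the method from the minimizer with all gradients frozen there. \citet{mkr21} applied them to federated optimization in a product space, where averaging is a projection. We replace the minimizer by a stationary diffusion and share its Brownian motion among the clients. The contractivity of FedAvg is also well known; see for example \citet{mangold24}.

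\paragraph{Langevin Monte Carlo}
Synchronous coupling with a stationary diffusion is the method of \citet{dalalyan17}, \citet{dm19} and \citet{dk19}, and Deng et al.\ use it too. The elementary matrix inequality behind Lemma~\ref{lem:contraction} is taken from \citet[Section 2.1]{pw26}, who also apply it to an error shifted by a correction term. Their correction solves a Poisson equation and gives a bias linear in the learning rate for the centralized algorithm with exact gradients. In that special case their theorem is sharper than ours. We do not use it.

\section{Preliminaries}

\subsection{Averaging over clients}

There are $N$ clients, with weights $p_c>0$ that sum to one. An \emph{array} $U=(U^1,\dots,U^N)$ consists of one random vector in $\R^d$ per client. A single vector is identified with the array whose entries all equal it. Square-integrable arrays form a Hilbert space $\cH$, with norm and averaging operator
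\[
\|U\|_\cH^2:=\sum_{c=1}^N p_c\,\E\|U^c\|_2^2,
\qquad
\Pi U:=\sum_{c=1}^N p_cU^c .
\]
Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\|\Pi U\|_\cH\le\|U\|_\cH .
\end{equation}

\subsection{The stationary Langevin diffusion}\label{sec:diffusion}

Let $f:\R^d\to\R$ be strongly convex with Lipschitz gradient, let $\tau>0$, and let $\pi\propto e^{-f/\tau}$. We use the following classical fact \citep[see, e.g.,][]{dm19}. If $\overline W$ is a standard Brownian motion in $\R^d$ and $\bar\theta_0\sim\pi$ is independent of it, then
\begin{equation}\label{eq:sde}
\bar\theta_t=\bar\theta_0-\int_0^t\nabla f(\bar\theta_s)\,\mathrm ds+\sqrt{2\tau}\,\overline W_t
\end{equation}
has a unique strong solution, and $\bar\theta_t\sim\pi$ for all $t\ge0$.

\section{Federated averaging Langevin dynamics}

\paragraph{Problem formulation}
Client $c$ holds a differentiable energy $f^c:\R^d\to\R$. The target is $\pi\propto e^{-f/\tau}$, where $f=\sum_cp_cf^c$. Given a learning rate $\eta>0$, an integer $K\ge1$ and starting points $\theta_0^c\in\R^d$, FA-LD with independent noise and full device participation iterates
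\begin{align}
\beta_{k+1}^c&=\theta_k^c-\eta\nabla\widetilde f^c(\theta_k^c)+\sqrt{2\eta\tau/p_c}\;\xi_k^c,\label{eq:local}\\
\theta_{k+1}^c&=
\begin{cases}
\sum_{j=1}^Np_j\beta_{k+1}^j&\text{if $K$ divides $k+1$},\\
\beta_{k+1}^c&\text{otherwise}.
\end{cases}\label{eq:sync}
\end{align}
The $\xi_k^c$ are independent standard Gaussian vectors. As usual, the stochastic gradients $\nabla\widetilde f^c$ are computed from mini-batches, or other random seeds, that are independent across steps and independent of the injected noise. We study the law $\mu_k$ of $\theta_k:=\sum_cp_c\theta_k^c$.

\paragraph{Array form}
Take independent standard Brownian motions $W^1,\dots,W^N$ in $\R^d$, independent of the mini-batches, and realize the injected noise as $\sqrt\eta\,\xi_k^c=W^c_{(k+1)\eta}-W^c_{k\eta}$. Define the arrays
\[
\Theta_k:=(\theta_k^c)_c,\qquad
B_t:=\big(\sqrt{2\tau/p_c}\,W_t^c\big)_c,\qquad
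\zeta_k:=\big(\nabla\widetilde f^c(\theta_k^c)-\nabla f^c(\theta_k^c)\big)_c,
\]
and write $F(U):=(\nabla f^c(U^c))_c$. Let $\Pi_k$ be $\Pi$ if $K$ divides $k$, and the identity otherwise. Then \eqref{eq:local} and \eqref{eq:sync} read
\begin{equation}\label{eq:algorithm}
\Theta_{k+1}=\Pi_{k+1}\Big(\Theta_k-\eta F(\Theta_k)-\eta\zeta_k+B_{(k+1)\eta}-B_{k\eta}\Big).
\end{equation}
The process $\overline W:=\sum_c\sqrt{p_c}\,W^c$ is a standard Brownian motion, and for $t\ge r\ge0$,
\begin{equation}\label{eq:noise}
\Pi B_t=\sqrt{2\tau}\,\overline W_t,
\qquad
\|B_t-B_r\|_\cH^2=2\tau dN(t-r).
\end{equation}

\section{Convergence analysis}

We measure the error by the 2-Wasserstein distance $W_2(\mu,\nu)$, the infimum of $(\E\|X-X'\|_2^2)^{1/2}$ over all couplings of $X\sim\mu$ and $X'\sim\nu$.

\subsection{Assumptions}

The assumptions are those of \citet{deng}. They are in force from here on, for every client $c$ and all $x,y\in\R^d$, with constants $0<m\le L$ and $\sigma\ge0$.

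\begin{assumption}[Smoothness]\label{as:smooth}
$f^c(y)-f^c(x)-\langle\nabla f^c(x),y-x\rangle\le\frac L2\|y-x\|_2^2$.
\end{assumption}

\begin{assumption}[Strong convexity]\label{as:convex}
$f^c(y)-f^c(x)-\langle\nabla f^c(x),y-x\rangle\ge\frac m2\|y-x\|_2^2$.
\end{assumption}

\begin{assumption}[Unbiased gradients with bounded variance]\label{as:variance}
$\E\nabla\widetilde f^c(x)=\nabla f^c(x)$ and $\E\|\nabla\widetilde f^c(x)-\nabla f^c(x)\|_2^2\le\sigma^2d$.
\end{assumption}

We write $\kappa:=L/m$ for the condition number, $\theta_*$ for the minimizer of $f$, and $\gamma:=\max_c\|\nabla f^c(\theta_*)\|_2$ for the data heterogeneity.

\subsection{Proof outline}

This section gives the construction and states the estimates. Their complete proofs, a few lines each, are in the appendix.

\subsubsection{Contraction on a single client}

Let $u$ take a gradient step, and let $y$ take a step with the gradient evaluated at a third point $x$. The distance between them contracts, up to the distance from $y$ to $x$.

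\begin{lemma}[Contraction]\label{lem:contraction}
For $\eta\in(0,1/L]$, every client $c$ and all $u,x,y\in\R^d$,
\[
\big\|u-y-\eta\big(\nabla f^c(u)-\nabla f^c(x)\big)\big\|_2^2
\le(1-\eta m)\|u-y\|_2^2+\eta L\|x-y\|_2^2 .
\]
\end{lemma}

In our application $u$ is a client, $y$ is its reference, and $x$ is the stationary diffusion.

\subsubsection{Coupling each client to a reference path}

Let $\bar\theta$ solve \eqref{eq:sde} with the Brownian motion $\overline W$ of \eqref{eq:noise}, where $\bar\theta_0\sim\pi$ is independent of the Brownian motions and the mini-batches. Split it among the clients by setting
\[
Z_t:=\bar\theta_0-\int_0^tF(\bar\theta_s)\,\mathrm ds+B_t .
\]
Since $\Pi F(x)=\nabla f(x)$ for $x\in\R^d$, we have $\Pi Z_t=\bar\theta_t$. The \emph{reference array} $Y_k$ starts each communication round on the diffusion and then follows the increments of $Z$:
\begin{equation}\label{eq:reference}
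Y_k:=\bar\theta_{r_k}+Z_{k\eta}-Z_{r_k},
\qquad r_k:=K\eta\lfloor k/K\rfloor .
\end{equation}
It satisfies $Y_0=\bar\theta_0$ and two exact identities:
\begin{align}
\Pi Y_k&=\bar\theta_{k\eta},\label{eq:average}\\
Y_{k+1}&=\Pi_{k+1}\Big(Y_k-\int_{k\eta}^{(k+1)\eta}F(\bar\theta_s)\,\mathrm ds+B_{(k+1)\eta}-B_{k\eta}\Big).\label{eq:recursion}
\end{align}
The first follows from $\Pi Z_t=\bar\theta_t$. In the second, the array in parentheses is $\bar\theta_{r_k}+Z_{(k+1)\eta}-Z_{r_k}$. If $K$ does not divide $k+1$, then $r_{k+1}=r_k$ and this array is $Y_{k+1}$. If $K$ divides $k+1$, its average is $\bar\theta_{(k+1)\eta}=Y_{k+1}$.

Thus the reference has the same injected noise and synchronizations as the algorithm \eqref{eq:algorithm}, while its average has law exactly $\pi$ at every step.

\subsubsection{Bounding the reference gap}

The reference does not involve the iterates of the algorithm. Its distance from the diffusion is therefore controlled by moments of $\pi$, which come from one integration by parts.

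\begin{lemma}[Stationary estimates]\label{lem:gap}
For every $k\ge0$ and $s\in[k\eta,(k+1)\eta]$, we have $\|\bar\theta_s-\theta_*\|_\cH\le\sqrt{\tau d/m}$ and
\[
\|\bar\theta_s-Y_k\|_\cH\le\Delta:=2\sqrt{2K\eta\tau dN}+2K\eta\big(\gamma+\sqrt{L\tau d}\big).
\]
\end{lemma}

Subtracting \eqref{eq:recursion} from \eqref{eq:algorithm} cancels $B$, and by \eqref{eq:jensen} the operator $\Pi_{k+1}$ can be dropped. The two lemmas then give one recursion, valid at local steps and synchronization steps alike.

\begin{lemma}[One-step update]\label{lem:step}
For $\eta\in(0,1/L]$ and every $k\ge0$,
\[
\|\Theta_{k+1}-Y_{k+1}\|_\cH^2\le(1-\eta m)\|\Theta_k-Y_k\|_\cH^2+\eta L\Delta^2+\eta^2\sigma^2d .
\]
\end{lemma}

\subsection{Full device participation}

\subsubsection{Convergence with independent noise}

\begin{theorem}[Main result]\label{thm:main}
Under Assumptions \ref{as:smooth}--\ref{as:variance}, run FA-LD with $K\ge1$, $\eta\in(0,1/L]$ and $\|\theta_0^c-\theta_*\|_2\le\sqrt d\,\cD$ for every $c$. Then for all $k\ge0$,
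\begin{equation}\label{eq:sharp}
W_2^2(\mu_k,\pi)\le(1-\eta m)^k\,d\big(\cD+\sqrt{\tau/m}\big)^2+\kappa\Delta^2+\frac{\eta\sigma^2d}{m}.
\end{equation}
In particular, with $H_0:=\cD^2+\max_c\frac{\tau}{mp_c}+\frac{\gamma^2}{m^2d}+\frac{\sigma^2}{m^2}$,
\begin{equation}\label{eq:simple}
W_2(\mu_k,\pi)\le\Big(1-\frac{\eta m}2\Big)^k\sqrt d\,\big(\cD+\sqrt{\tau/m}\big)+7K\sqrt{\kappa\,\eta mdH_0}.
\end{equation}
\end{theorem}

Since $K^2\le2((K-1)^2+1)$ and $\kappa\ge1$, we have $7K\sqrt\kappa\le10\kappa\sqrt{(K-1)^2+\kappa}$. Hence \eqref{eq:simple} implies the original statement term by term.

\begin{corollary}[Theorems 5.7 and B.6 of Deng et al.]\label{cor:original}
Under the hypotheses of Theorem~\ref{thm:main}, and so in particular for all $\eta\in(0,\frac1{2L}]$,
\[
W_2(\mu_k,\pi)\le\Big(1-\frac{\eta m}4\Big)^k\sqrt{2d}\,\big(\cD+\sqrt{\tau/m}\big)+30\kappa\sqrt{\eta md}\,\sqrt{((K-1)^2+\kappa)H_0}.
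\]
\end{corollary}

\paragraph{Comparison of the proofs}
Lemma~\ref{lem:gap} is essentially the discretization estimate that the centralized analysis already needs, taken over a round instead of a step. That change accounts for the whole cost of the local updates. The uniform moment bound, the gradient bound and the divergence bound for the iterates (Lemmas E.1, E.2 and B.3 of Deng et al.) are not needed. Their contraction lemma for the averaged gradient gives way to an inequality for a single function, and no parameters have to be tuned in Young's inequality.

\paragraph{Complexity and the choice of $K$}
Take $\eta=\min\{1/L,\ \epsilon^2/(196K^2\kappa mdH_0)\}$ in \eqref{eq:simple}. Up to a logarithmic factor, accuracy $\epsilon$ is then reached in $O(\kappa+\epsilon^{-2}d\kappa K^2H_0)$ iterations. The corresponding leading term in \citet{deng} is $\epsilon^{-2}d\kappa^2(K^2+\kappa)H_0$. They anticipated that the dependence on $\kappa$ could be improved, and for $N=K=1$ with exact gradients \eqref{eq:sharp} gives a bias of order $\sqrt{\kappa\eta\tau d}$, as in \citet{dmm19}. Their choice $K\asymp\sqrt\kappa$ comes from the sum $K^2+\kappa$, which is absent here. In \eqref{eq:sharp}, $K$ enters only through the duration $K\eta$ of a round. For a fixed duration, more local steps leave $\Delta$ unchanged and reduce the stochastic-gradient term.

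\subsubsection{Convergence with correlated noise}

Deng et al.\ also let the clients share part of their noise. For $\rho\in[0,1]$, replace the last term of \eqref{eq:local} by $\sqrt{2\eta\tau}\,\big(\rho\,\dot\xi_k+\sqrt{(1-\rho^2)/p_c}\;\xi_k^c\big)$, where the $\dot\xi_k$ are further independent standard Gaussian vectors common to all clients. The next statement contains their Theorem 5.9.

\begin{corollary}\label{cor:correlated}
With correlated noise, Theorem~\ref{thm:main} and Corollary~\ref{cor:original} hold with $N$ in the definition of $\Delta$ replaced by $N_\rho:=\rho^2+(1-\rho^2)N$, and with $H_0$ replaced by
\[
H_\rho:=\cD^2+\frac\tau m\max_c\Big(\rho^2+\frac{1-\rho^2}{p_c}\Big)+\frac{\gamma^2}{m^2d}+\frac{\sigma^2}{m^2}.
\]
\end{corollary}

\section{Conclusion}

The convergence theorem for FA-LD follows from one contraction argument, provided that each client is compared with its own share of the stationary diffusion. The disagreement between clients is then estimated at stationarity, where it is explicit, and the resulting bound improves on the original. We have not revisited the separate results of \citet{deng} on decreasing learning rates, partial device participation and differential privacy.

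\appendix

\section*{Appendix}

\paragraph{Roadmap.}
Section~\ref{app:main} derives the one-step update and the convergence results from Lemmas~\ref{lem:contraction} and~\ref{lem:gap}. Section~\ref{app:lemmas} proves those two lemmas.

\section{Full device participation}\label{app:main}

\subsection{One-step update}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Subtracting \eqref{eq:recursion} from \eqref{eq:algorithm} gives $\Theta_{k+1}-Y_{k+1}=\Pi_{k+1}(V_k-\eta\zeta_k)$, where
\[
V_k:=\frac1\eta\int_{k\eta}^{(k+1)\eta}\Big[\Theta_k-Y_k-\eta\big(F(\Theta_k)-F(\bar\theta_s)\big)\Big]\,\mathrm ds .
\]
Apply Jensen's inequality in $s$, then Lemma~\ref{lem:contraction} with $(u,y,x)=(\theta_k^c,Y_k^c,\bar\theta_s)$ for each $c$, and then Lemma~\ref{lem:gap}. This gives
\[
\|V_k\|_\cH^2\le(1-\eta m)\|\Theta_k-Y_k\|_\cH^2+\eta L\Delta^2 .
\]
Now condition on $\bar\theta_0$, the entire Brownian paths, and the mini-batches before step $k$. This fixes $\Theta_k$ and $V_k$, and the mini-batches of step $k$ are independent of these variables. By Assumption~\ref{as:variance}, $\zeta_k$ is therefore orthogonal to $V_k$ in $\cH$, and $\|\zeta_k\|_\cH^2\le\sigma^2d$. By \eqref{eq:jensen},
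\[
\|\Theta_{k+1}-Y_{k+1}\|_\cH^2\le\|V_k-\eta\zeta_k\|_\cH^2\le\|V_k\|_\cH^2+\eta^2\sigma^2d .
\]
All these norms are finite, by induction on $k$.
\end{proof}

\subsection{Convergence with independent noise}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:average}, $\theta_k-\bar\theta_{k\eta}=\Pi(\Theta_k-Y_k)$, and $\bar\theta_{k\eta}\sim\pi$. Using \eqref{eq:jensen}, iterating Lemma~\ref{lem:step}, and bounding the geometric sum by $1/(\eta m)$, we get
\[
W_2^2(\mu_k,\pi)\le\|\Theta_k-Y_k\|_\cH^2\le(1-\eta m)^k\|\Theta_0-\bar\theta_0\|_\cH^2+\kappa\Delta^2+\frac{\eta\sigma^2d}m .
\]
The triangle inequality through $\theta_*$ and Lemma~\ref{lem:gap} give $\|\Theta_0-\bar\theta_0\|_\cH\le\sqrt d\,(\cD+\sqrt{\tau/m})$. This proves \eqref{eq:sharp}.

For \eqref{eq:simple}, put $R^2:=\eta mdH_0$. Since $1\le N\le\max_c1/p_c$ and $\eta m\le\eta L\le1$, each of
\[
\eta\tau dN,\qquad \eta^2\gamma^2,\qquad \eta^2L\tau d,\qquad \eta\sigma^2d/m
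\]
is at most $R^2$. Hence $\Delta^2\le(2\sqrt2+4)^2K^2R^2\le47K^2R^2$, and the last two terms of \eqref{eq:sharp} sum to at most $48\kappa K^2R^2$. Take square roots and use $\sqrt{1-\eta m}\le1-\eta m/2$.
\end{proof}

\subsection{Convergence with correlated noise}

\begin{proof}[Proof of Corollary~\ref{cor:correlated}]
Realize $\sqrt\eta\,\dot\xi_k$ as the increments of one more independent Brownian motion $W^0$, and set
\[
B_t^c:=\sqrt{2\tau}\Big(\rho W_t^0+\sqrt{(1-\rho^2)/p_c}\;W_t^c\Big),
\qquad
\overline W:=\rho W^0+\sqrt{1-\rho^2}\sum_c\sqrt{p_c}\,W^c .
\]
Then $\overline W$ is a standard Brownian motion, \eqref{eq:algorithm} holds, and \eqref{eq:noise} holds with $N_\rho$ in place of $N$. The proof of \eqref{eq:sharp} used the form of $B$ only through these facts. The passage to \eqref{eq:simple} is also unchanged, because $1\le N_\rho\le\max_c(\rho^2+(1-\rho^2)/p_c)$.
\end{proof}

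\section{Bounding contraction and the reference gap}\label{app:lemmas}

Both lemmas use the mean value theorem in the following form. For every $c$ and all $u,x\in\R^d$, there is a symmetric matrix $M$ such that
\begin{equation}\label{eq:secant}
\nabla f^c(u)-\nabla f^c(x)=M(u-x),\qquad mI\preceq M\preceq LI .
\end{equation}
If $f^c$ is $C^2$, take the average of its Hessian over the segment from $x$ to $u$. In general, mollify $f^c$. This preserves Assumptions~\ref{as:smooth} and~\ref{as:convex}, and the gradients converge pointwise because a differentiable convex function is $C^1$. Any limit point of the corresponding matrices satisfies \eqref{eq:secant}. In particular $\nabla f$ is Lipschitz, as Section~\ref{sec:diffusion} requires.

\subsection{Contraction}

\begin{proof}[Proof of Lemma~\ref{lem:contraction}]
By \eqref{eq:secant},
\[
u-y-\eta\big(\nabla f^c(u)-\nabla f^c(x)\big)=(I-\eta M)(u-y)+\eta M(x-y).
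\]
Work in an orthonormal eigenbasis of $M$. Let $a$ and $b$ be the coordinates of $u-y$ and $x-y$ along an eigenvector with eigenvalue $\lambda\in[m,L]$. Since $0\le\eta\lambda\le1$, convexity of the square gives
\[
\big((1-\eta\lambda)a+\eta\lambda b\big)^2\le(1-\eta\lambda)a^2+\eta\lambda b^2\le(1-\eta m)a^2+\eta Lb^2 .
\]
Sum over the coordinates.
\end{proof}

\subsection{Stationary estimates}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
The density $\pi$ satisfies $\pi\nabla f=-\tau\nabla\pi$ and has Gaussian decay, while $\nabla f$ grows at most linearly. Integration by parts therefore gives, for every $t\ge0$,
\[
\E\langle\nabla f(\bar\theta_t),\bar\theta_t-\theta_*\rangle=-\tau\int\langle\nabla\pi(x),x-\theta_*\rangle\,\mathrm dx=\tau d .
\]
Put $w:=\bar\theta_t-\theta_*$ and $g^c:=\nabla f^c(\bar\theta_t)-\nabla f^c(\theta_*)$, so that $\sum_cp_cg^c=\nabla f(\bar\theta_t)$. By \eqref{eq:secant}, both $m\|w\|_2^2$ and $\|g^c\|_2^2/L$ are at most $\langle g^c,w\rangle$. Averaging over $c$ and taking expectations yields
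\[
\|\bar\theta_t-\theta_*\|_\cH^2\le\tau d/m,
\qquad
\|F(\bar\theta_t)-F(\theta_*)\|_\cH^2\le L\tau d .
\]
The first bound is the first claim. The second gives $\|F(\bar\theta_t)\|_\cH\le\gamma+\sqrt{L\tau d}$. By the triangle inequality and \eqref{eq:noise}, for all $t\in[r_k,r_k+K\eta]$,
\[
\|Z_t-Z_{r_k}\|_\cH\le K\eta\big(\gamma+\sqrt{L\tau d}\big)+\sqrt{2K\eta\tau dN}=\Delta/2 .
\]
Both $k\eta$ and $s$ lie in this interval, and \eqref{eq:reference} gives
\[
\bar\theta_s-Y_k=\Pi(Z_s-Z_{r_k})-(Z_{k\eta}-Z_{r_k}).
\]
By \eqref{eq:jensen}, the right-hand side has norm at most $\Delta$.
\end{proof}

\end{document}
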